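\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ed}{\stackrel{d}{=}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Archimedes, Stein, and du Bois-Reymond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pitman and Ross showed that, for a random variable with finite second moment,
being standard normal, satisfying Stein's identity, and being a unit variance fixed point
of a transformation suggested by Archimedes are equivalent.
We prove this, Stein's Lemma included, by three short computations which use no transform,
no moment problem, and no tail estimate. We also give short proofs of the companion
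characterizations of gamma and exponential laws among non-zero, non-negative random variables.
\end{abstract}

\section{Characterizations of the Gaussian distribution}

Archimedes found that the area of a band cut from a sphere by two parallel planes is
proportional to the distance between the planes. So each coordinate of a rotation invariant
random vector in three dimensions is distributed as the length of the vector times an
independent variable $V$ which is uniform on $(-1,1)$. Pitman and Ross \cite{PR} combined this with
Maxwell's description of the velocities in a gas to reach the following statement,
in which $\ed$ means equality in law.

\begin{proposition}[{\cite[Proposition 1.3]{PR}}]\label{maxwell}
Let $X_1,X_2,X_3$ be i.i.d., not almost surely zero, and independent of $V$.
Their common law is a centered Gaussian exactly when
\[
X_1\ed V\sqrt{X_1^2+X_2^2+X_3^2}.
\]
\end{proposition}

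The main result of \cite{PR}, Theorem \ref{main} below, is deduced there from this proposition and from
Stein's Lemma \cite{Stein}, which is quoted without proof. In this section we prove the theorem
using neither. Section \ref{bg} treats its extension to the gamma family, where we also close a gap in the
original argument. Section \ref{last} contains a proof of Proposition \ref{maxwell} and discusses
a conjecture from \cite{PR}. All references to \cite{PR} are to the arXiv version.

One definition is needed to state the theorem.

\begin{definition}
Let $\alpha>0$ and $0<\E|X|^\alpha<\infty$. The \emph{$\alpha$-power bias} of $X$ is the law of a
variable $X^{(\alpha)}$ such that, for all Borel $h$ which are bounded or non-negative,
\[
\E h(X^{(\alpha)})=\frac{\E[|X|^\alpha h(X)]}{\E|X|^\alpha}.
\]
\end{definition}

Uniform and beta multipliers are always taken to be independent of all other variables.
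We write $Z$ for a standard normal variable and $\phi$ for its density, so that $\phi'(x)=-x\phi(x)$.

\begin{theorem}[{\cite[Theorem 1.6]{PR}}]\label{main}
For a random variable $W$ with $\E W^2<\infty$, these three conditions are equivalent.
\begin{enumerate}
\item $W\ed Z$.
\item $\E f'(W)=\E[Wf(W)]$ whenever $f$ is absolutely continuous and $f'$ is bounded.
\item $\E W^2=1$ and $W\ed VW^{(2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1 implies Item 3.} We have $\E Z^2=1$, and $Z^{(2)}$ has density $y^2\phi(y)$.
Since $Vy$ is uniform on $(-|y|,|y|)$, the density of $VZ^{(2)}$ at $x$ is
\[
\int_{|y|>|x|}\frac{y^2\phi(y)}{2|y|}\,dy=\int_{|x|}^\infty y\phi(y)\,dy=\phi(x).
\]

\emph{Item 3 implies Item 2.} The law of $W$ is symmetric because that of $V$ is.
Integrating over $V$ and then using this symmetry,
\[
\E f'(W)=\E[W^2f'(VW)]=\tfrac12\E\bigl[W\bigl(f(W)-f(-W)\bigr)\bigr]=\E[Wf(W)].
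\]

\emph{Item 2 implies Item 1.} For continuous, compactly supported $u$ and $v$, put
\begin{equation}\label{test}
g(x)=u(x)\,\E v(Z)-v(x)\,\E u(Z),\qquad
f(x)=\frac1{\phi(x)}\int_{-\infty}^x g(y)\phi(y)\,dy .
\end{equation}
The function $g\phi$ has compact support and integral zero, so $f$ is a $C^1$ function with compact
support, and Item 2 applies to it. As $f'(x)-xf(x)=g(x)$, we get $\E g(W)=0$, that is,
\[
\E u(W)\,\E v(Z)=\E v(W)\,\E u(Z).
\]
Letting $0\le v\uparrow1$ gives $\E u(W)=\E u(Z)$ for every such $u$. Hence $W\ed Z$.
\end{proof}

\begin{remark}
The last step uses Item 2 only for compactly supported $C^1$ functions, and it uses no moment of $W$.
The second step is valid for every bounded Borel version of $f'$. So the theorem does not depend on how
$f'$ is defined at points where $f$ is not differentiable.
\end{remark}

\begin{remark}
The first two steps are known. The first is the Gaussian case of the formula for the zero-bias density
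of Goldstein and Reinert \cite{GR}. The second is the computation of \cite[Lemma 1.5]{PR}; see also
\cite[Proposition 2.3]{CGS}. The substance of the theorem is uniqueness, and the usual proofs of
uniqueness each need an ingredient which is absent above.
\begin{itemize}
\item Stein's argument, as in \cite[Lemmas 2.1 and 2.2]{Ross} or \cite[Chapter 2]{CGS}, is the closest to ours.
It takes $v\equiv1$ in \eqref{test}. Then $f$ does not have compact support, and a Gaussian tail
estimate is needed to show that $f'$ is bounded.
\item Testing with $e^{itx}$ gives a differential equation for the characteristic function; see \cite{AGG}
for this approach. It is brief on the page, but it rests on the Fourier uniqueness theorem.
\item Testing with powers, as in \cite[Section 3.1]{NP}, needs the moment determinacy of the Gaussian law.
Starting from Item 2, it also needs an extension to functions with unbounded derivative.
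\item One can show that a fixed point has a density, establish the regularity of that density from an
integral equation, and then solve a differential equation; compare \cite[Section 3]{Dobler} and \cite{BE}.
\end{itemize}
Our saving comes from letting $v$ tend to $1$ \emph{after} taking expectations, when $f$ has
disappeared and nothing remains to be estimated. Centering with a compactly supported function is a classical
device: it is the standard proof of du Bois-Reymond's lemma, in the form that a Schwartz distribution with
zero derivative is constant \cite[Section 3.1]{Hormander}. Here it acts on the law of $W$ divided by $\phi$.
We do not know a source which proves Theorem \ref{main} this way, though the application
to Stein's Lemma may be folklore.
\end{remark}

\section{The beta-gamma extension}\label{bg}

Let $G_r$ have density proportional to $x^{r-1}e^{-x}$ on $(0,\infty)$, and let $B_{r,s}$ have density
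proportional to $x^{r-1}(1-x)^{s-1}$ on $(0,1)$. The density of $B_{r,s}G_{r+s}$ at $x>0$ is
\[
\frac{x^{r-1}}{\Gamma(r)\Gamma(s)}\int_x^\infty(y-x)^{s-1}e^{-y}\,dy=\frac{x^{r-1}e^{-x}}{\Gamma(r)},
\]
which is the classical identity
\begin{equation}\label{algebra}
G_r\ed B_{r,s}G_{r+s}.
\end{equation}
The next result, with $p=r=1/2$ and $s=1$, gives the equivalence of Items 1 and 3 at the level of absolute values.

\begin{proposition}[{\cite[Proposition 2.1]{PR}}]\label{gamma}
Let $p,r,s>0$, and let $W\ge0$ satisfy $0<\E W^{s/p}<\infty$, so that $W^{(s/p)}$ is defined.
Then $W\ed B_{r,s}^pW^{(s/p)}$ exactly when $W\ed cG_r^p$ for some $c>0$.
\end{proposition}

\begin{proof}
With $X=W^{1/p}$ and $B=B_{r,s}$, the fixed point equation says that
\begin{equation}\label{fixed}
\E[X^s]\,\E h(X)=\E[X^sh(BX)]\qquad\text{for all Borel }h\ge0.
\end{equation}
This condition is unaffected by scaling $X$. It holds for $X=G_r$ by \eqref{algebra},
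since $G_r^{(s)}\ed G_{r+s}$.

Conversely, assume \eqref{fixed}. Taking for $h$ the indicator of $\{0\}$ shows that $X>0$ almost surely.
Taking $h(x)=x^t$ shows that $M(t)=\E X^t$ satisfies
\[
M(s)M(t)=\E[B^t]\,M(t+s),\qquad t\ge0.
\]
As $M$ is finite on $[0,s]$, it is finite on $[0,\infty)$. Divide the identity at $t+1$ by the identity at $t$,
and use $\E B^{t+1}/\E B^t=(r+t)/(r+s+t)$. We find that
\[
q(t)=\frac{M(t+1)}{(r+t)M(t)}
\]
has period $s$. On the other hand, $(r+t)q(t)$ is non-decreasing, because $\log M$ is convex by
H\"older's inequality. Given $t,t'\ge0$, choose an integer $j\ge t/s$. Then for every integer $k\ge0$,
\[
(r+t+ks)\,q(t)\le(r+t'+js+ks)\,q(t').
\]
Dividing by $k$ and letting $k\to\infty$ gives $q(t)\le q(t')$. Thus $q$ is a constant $b>0$, and
$\E X^k=b^kr(r+1)\cdots(r+k-1)$ for all integers $k\ge1$. By the binomial series,
$\E e^{\lambda X}=(1-b\lambda)^{-r}$ for $|\lambda|<1/b$. This is the moment generating function of
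$bG_r$, so $W\ed b^pG_r^p$.
\end{proof}

\begin{remark}
The proof in \cite{PR} computes $a_k=\E X^{ks}$ and appeals to Carleman's condition
$\sum_k a_{2k}^{-1/(2k)}=\infty$. The terms of this series have order $k^{-s}$, so the condition holds
only for $s\le1$. Its version for the half-line reaches $s\le2$. For $s>2$ the numbers $a_k$ do not determine
the law at all. Indeed, with $\theta=\pi/s$ and any integer $k\ge0$,
\[
\int_0^\infty x^{r+ks-1}e^{-x}\sin(x\tan\theta-r\theta)\,dx
=\Gamma(r+ks)(\cos\theta)^{r+ks}\sin(k\pi)=0,
\]
so multiplying the density of $G_r$ by $1+\sin(x\tan\theta-r\theta)$ preserves all moments of order $ks$.
The proof above covers every $s>0$.
\end{remark}

\begin{remark}
The case $s=1$ of Proposition \ref{gamma} goes back to Pakes and Khattree \cite{PK}, as noted in
\cite[Remark 1.15]{PRR}, and Pakes \cite{Pakes} studies such equations with general multipliers.
Removing a periodic factor by log-convexity is the idea behind the Bohr--Mollerup theorem \cite{Artin}.
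Hirsch and Yor \cite[Section 2.3]{HY} apply that idea to Mellin transforms of other random variables.
\end{remark}

\subsection{The exponential case}

The exponential analog of Theorem \ref{main} is due to Pek\"oz and R\"ollin \cite{PeRo}, and it
is Theorem 2.3 of \cite{PR}. The same cycle of implications proves it, and here uniqueness follows
from a symmetry. Let $U$ be uniform on $(0,1)$.

\begin{theorem}
For $W\ge0$ with $\E W<\infty$, these three conditions are equivalent.
\begin{enumerate}
\item $W\ed G_1$.
\item $\E f'(W)=\E f(W)-f(0)$ whenever $f$ is absolutely continuous and $f'$ is bounded.
\item $\E W=1$ and $W\ed UW^{(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 gives Item 3 by \eqref{algebra} with $r=s=1$. Item 3 gives
$\E f'(W)=\E[Wf'(UW)]=\E f(W)-f(0)$, which is Item 2.

Now assume Item 2, and let $T\ed G_1$ be independent of $W$. We have just seen that $T$ satisfies Item 2 as well.
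For $f$ of class $C^1$ with compact support, condition first on $T$ and then on $W$ to get
\[
\E f(W+T)-\E f(T)=\E f'(W+T)=\E f(W+T)-\E f(W).
\]
Hence $\E f(W)=\E f(T)$ for all such $f$, and $W\ed T$.
\end{proof}

\section{Proof of Proposition \ref{maxwell} and a related conjecture}\label{last}

We obtain Proposition \ref{maxwell} from a statement about sums of any length.

\begin{proposition}\label{sums}
Let $n\ge2$ and $a>0$, and let $Y_1,\dots,Y_n$ be i.i.d., non-negative, and not almost surely zero.
Then $Y_1\ed cG_a$ for some $c>0$ exactly when
\begin{equation}\label{smooth}
Y_1\ed B_{a,(n-1)a}\,(Y_1+\cdots+Y_n).
\end{equation}
\end{proposition}

\begin{proof}
A sum of $n$ independent copies of $G_a$ has the law of $G_{na}$, so every $cG_a$ solves \eqref{smooth}
by \eqref{algebra}.

For the converse, write $B=B_{a,(n-1)a}$. Let $L_1,L_2$ be the Laplace transforms of two non-negative solutions
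with means $m_1<m_2\le\infty$. We claim that $L_1>L_2$ on $(0,\infty)$. This holds near zero, since
$(1-L_i(\lambda))/\lambda\to m_i$ as $\lambda\downarrow0$. If it failed somewhere, there would be a
smallest $\lambda>0$ with $L_1(\lambda)=L_2(\lambda)$. But $0<B<1$, so at that point \eqref{smooth} would give
\[
L_1(\lambda)=\E[L_1(B\lambda)^n]>\E[L_2(B\lambda)^n]=L_2(\lambda).
\]
This contradiction proves the claim.

Let $Y_1$ solve \eqref{smooth}, with Laplace transform $L$ and mean $m\in(0,\infty]$, and fix $\lambda>0$.
Comparing with the solution $cG_a$, we see that $L(\lambda)$ is less than $(1+c\lambda)^{-a}$ when $ca<m$,
and greater when $ca>m$. If $m$ were infinite, letting $c\to\infty$ would give $L(\lambda)=0$, which is impossible.
So $m$ is finite, and letting $c\to m/a$ from both sides gives $L(\lambda)=(1+m\lambda/a)^{-a}$.
Thus $Y_1\ed(m/a)G_a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maxwell}]
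Either condition in the proposition makes $X_1$ symmetric, and a symmetric law is determined by
the law of its square. Since $V^2\ed B_{1/2,1}$ and $Z^2\ed2G_{1/2}$, the result is
Proposition \ref{sums} with $n=3$, $a=1/2$ and $Y_i=X_i^2$.
\end{proof}

Proposition \ref{sums} is Conjecture 3.1 of \cite{PR} for non-negative variables which are not almost surely zero.
Some such restriction is necessary, since $0$ and $-G_a$ also solve \eqref{smooth}. Pitman and Ross proved the case
$a=1/(n-1)$ by solving a differential equation, and they noted that the general case holds when all moments are finite.

Equation \eqref{smooth} says that the law of $Y_1$ is fixed by a smoothing transformation whose $n$ weights all
equal $B$. The uniqueness in Proposition \ref{sums} is therefore also a case of the general theory of
Durrett and Liggett \cite{DL}; see also \cite{ABM}. The proof above replaces that theory by the first crossing
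argument familiar from comparison theorems for Volterra equations, which is available here because $B<1$.

\end{document}
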